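# ONE MORE LABEL: EXACT COVARIANCE AND MINIMAX AUDITS UNDER A HARD ANNOTATION CAP

Claude

*Autonomous unpublished manuscript*

## Abstract

How many labels must an audit be prepared to buy if its covariance is to be known in advance? The minimax audit of *Before Labels* includes items independently, with probabilities $\pi_i$ summing to a budget $B$. Its covariance is label-free, but a single run may request every informative label. We show that the same inclusion probabilities and the same covariance are attainable with at most $K$ labels on every run if and only if $K\ge B+1-\min_i\pi_i$. The proof determines, for arbitrary marginals, the smallest possible bound on the number of pairwise independent events that occur together. For integer $B$, a hard cap of $B+1$ therefore achieves the expected-budget minimax risk for every classifier library. With unequal annotation costs, three times the largest cost is a sufficient reserve. A second result shows that, if the covariance need only be bounded above, the reserve falls to a quarter of a label as the variance of the independent sample count grows. The constants one and one quarter are both optimal, even among nonlinear unbiased estimators.

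## 1 Introduction

*Before Labels* (Anonymous, n.d.) compares frozen binary classifiers with a reference on a fixed pool. Under independent inclusion, the Horvitz–Thompson (HT) estimator of the risk differences has a covariance that can be computed from predictions alone. Optimizing the inclusion probabilities gives an audit, DOVA, that is minimax among nonadaptive unbiased audits with a given expected number of labels.

An annotation budget is often a ceiling. Truncating the independent sample introduces bias, while a fixed-size HT design introduces cross-item terms that depend on the labels. The source accordingly treats a hard cap as a separate requirement and leaves the resulting gap in minimax risk open. We ask a more exacting question. What is the smallest cap under which neither the inclusion probabilities nor any entry of the covariance has to change?

The covariance involves only pairs of items, so pairwise independence is enough. This may appear to gain little. Pairwise independence also fixes the variance of the sample count, which is typically of order $B$. That suggests a reserve of order $\sqrt B$.

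Our first contribution is the exact answer, $\lceil B+1-\min_i\pi_i\rceil$. Almost all of the count variance can be carried by samples that fall below the budget. The construction removes items one at a time and raises the probabilities of the survivors, as in classical elimination sampling. We add one further branch, which lowers several probabilities together and cancels every negative correlation exactly. The additional label use telescopes over the steps.

Our second contribution concerns an auditor who accepts any covariance no larger than DOVA's. We prove a spectral bound for Sampford's fixed-size design whose leading correction is sharp. It shows that a quarter of a label is asymptotically enough.

Neither result carries over to the full error law. Preserving three-wise independence requires a square-root reserve, and a label-free law requires the possibility of a census. We first relate these claims to earlier work, then state the results, give examples, and discuss their scope. Appendix A contains the proofs.

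## 2 Related work

**Minimax sampling.** We use the estimator of Horvitz & Thompson (1952) and the projection argument of *Before Labels*. For a scalar total with bounded outcomes, Aronow & Lopatto (2026, Theorem 2) show that the projection bound is attained exactly when the inclusions are pairwise independent. The equivalence of (ii) and (iii) in Theorem 1 is the vector form of their result, and we do not claim it as new. Our contribution is to determine when such a design can obey a cap.

**Limited independence.** For equal marginals, symmetrization reduces the question to a moment problem for the count (Boros & Prékopa, 1989; Benjamini et al., 2012). For unequal marginals, Ramachandra & Natarajan (2023) determine the largest possible probability of a union of $n$ pairwise independent events. Taking complements gives the case $K=n-1$ of Theorem 1. At other thresholds they give bounds that are not tight in general. We know of no earlier characterization covering all marginals and all caps.

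**Fixed-size designs.** The closest statistical precedent is priority sampling, whose random weights are uncorrelated at a fixed sample size (Duffield et al., 2007). It would therefore also have a label-free covariance here, generally different from DOVA's. Szegedy (2006) proves that $k+1$ priority samples do at least as well as $k$ expected samples for the *sum* of the item variances. A library requires control of many overlapping partial sums. Our design matches every item variance separately and uses deterministic HT weights.

Raising small probabilities to a common level and deleting one item is the idea behind Tillé's (1996) elimination procedure; see also Chao (1982), Deville & Tillé (1998), and Cohen et al. (2011). The compensating branch and its invariant are the new parts of our construction. Our second result analyzes the design of Sampford (1967). First-order variance approximations for the closely related rejective design go back to Hájek (1964), and Skalnes & Oberst (2026) compare that design asymptotically with independent sampling in active inference. Our comparison holds for all labelings simultaneously and resolves fractions of a label.

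## 3 Method: capped designs and their inferential boundary

### 3.1 The capped finite-pool experiment

The pool has $N$ items and $M$ candidate classifiers. Let $a_i\in\{-1,0,1\}^M$ contain the differences between the candidate and reference predictions on item $i$. With $s_i=1-2y_i$ for the unknown binary label $y_i$, the vector of risk differences is

$$\Delta=\frac1N\sum_i a_is_i .$$

Only items with $a_i\ne0$ matter. We number them $1,\dots,n$.

An *audit* consists of a label-independent random set $S\subseteq\{1,\dots,n\}$ and an estimator $T$. The estimator may use $S$, the labels in $S$, and label-independent randomness. It must have finite second moments and be unbiased for every $s$. Write $R_i=\mathbf 1\{i\in S\}$ and $\pi_i=\mathbb ER_i$; unbiasedness forces $\pi_i>0$. The audit has *cap* $K$ if $|S|\le K$ almost surely.

The HT estimator and its covariance under independent inclusion are

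$$\widehat\Delta=\frac1N\sum_i\frac{R_ia_is_i}{\pi_i},\qquad \Sigma(\pi)=\frac1{N^2}\sum_i\Big(\frac1{\pi_i}-1\Big)a_ia_i^\top. \tag{1}$$

The *risk* of an audit is $\max_s\max_j\operatorname{Var}_s(T_j)$. Theorem 1 of *Before Labels* states that, for $0<B<n$, the least risk subject to $\mathbb E|S|\le B$ is

$$V(B)=\min\Big\{\max_j\Sigma_{jj}(\pi):\ \pi\in(0,1]^n,\ \sum_i\pi_i\le B\Big\}. \tag{2}$$

Let $V_{\rm cap}(K)$ be the infimum of the risk over audits with cap $K$. Let $V_{\rm free}(K)$ be the same infimum restricted to audits whose covariance does not depend on $s$. For a given $\pi$ we write

$$B=\sum_i\pi_i,\qquad v=\sum_i\pi_i(1-\pi_i).$$

### 3.2 The smallest cap and a minimax audit

**Theorem 1 (Exact cap).** *Let $\pi\in(0,1]^n$ and let $K\ge1$ be an integer. The following are equivalent.*

*(i) $\sum_{k\ne i}\pi_k\le K-1$ for every $i$.*

*(ii) Some design with marginals $\pi$ and cap $K$ has pairwise independent inclusions.*

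*(iii) Some audit with marginals $\pi$ and cap $K$ has covariance $\Sigma(\pi)$ for every labeling.*

*Thus the smallest cap is $\lceil B+1-\min_i\pi_i\rceil$. A sample from the design can be drawn in $O(n^2)$ arithmetic operations.*

Necessity of (i) comes from conditioning on the inclusion of item $i$. The other items retain their probabilities, and only $K-1$ places remain for them.

For sufficiency, start from $w=\pi$ and repeat the following step while $w$ has more than $K$ positive coordinates. Let $p$ be its smallest positive coordinate, and find $\ell\in(p,1]$ with

$$\sum_{i:w_i>0}(\ell-w_i)_+=2\ell-p. \tag{3}$$

Put $J=\{i:0<w_i<\ell\}$ and make one of these moves:

- **Eliminate $j\in J$**, with probability $(p/\ell)(1-w_j/\ell)$. Set $w_j=0$ and raise the other coordinates in $J$ to $\ell$.
- **Contract**, with probability $(1-p/\ell)^2$. Replace $w_i$ by $\ell(w_i-p)/(\ell-p)$ for every $i\in J$.

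Finally, include the remaining items independently with probabilities $w_i$. Each step preserves all expectations $\mathbb Ew_i$ and $\mathbb Ew_iw_k$ for $i\neq k$. It also preserves condition (i) on the support of $w$. Appendices A.1–A.3 give the details.

**Corollary 2 (One additional label).** *For every library and every integer $2\le K<n$,*

$$V(K)\le V_{\rm cap}(K)\le V_{\rm free}(K)\le \min_{\pi\text{ satisfying (i)}}\ \max_j\Sigma_{jj}(\pi)\le V(K-1). \tag{4}$$

*The displayed minimum is exactly the least risk of an HT audit with cap $K$ and label-free covariance.*

**Convex allocation.** The program in (4) is convex. It differs from DOVA only in replacing the single budget constraint by $n$ leave-one-out constraints. An auditor who has already solved DOVA at an integer budget $B$ can keep that allocation and use cap $B+1$.

The construction also extends to labels with different prices.

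**Proposition 3 (Unequal costs).** *For any costs $c_i>0$ and any $\pi\in(0,1]^n$, some pairwise independent design with marginals $\pi$ satisfies*

$$\sum_ic_iR_i\le\sum_ic_i\pi_i+3\max_ic_i\quad\text{almost surely}.$$

*The constant $3$ cannot be replaced by any constant below $2$.*

### 3.3 Risk: a bounded covariance costs less than a known one

Minimax risk does not require the covariance to be the same for all labelings. Dropping that requirement reduces the reserve.

**Theorem 4 (Quarter-label domination).** *There are universal constants $v_0$ and $C$ with the following property. If $v\ge v_0$ and the integer $K$ satisfies*

$$K\ge B+\tfrac14+Cv^{-1/6},$$

*then some fixed-size HT audit with cap $K$ has covariance $\preceq\Sigma(\pi)$ for every labeling.*

In particular, $V_{\rm cap}(K)\le V(K-\frac14-\eta)$ for any $\eta>0$, provided that DOVA's allocation at this budget has $v$ large enough in terms of $\eta$.

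The proof shows that the inclusion indicators of Sampford's design have a correlation matrix with largest eigenvalue at most $1+(1+o(1))/(4v)$. Multiplying all inclusion odds by $1+g$ divides $\Sigma(\pi)$ by $1+g$ and costs at most $gv$ labels. Hence $g\approx1/(4v)$ absorbs the dependence. Appendix A.5 proves the eigenvalue bound.

A single comparison shows that neither constant can be improved.

**Proposition 5 (Sharpness).** *Let $M=1$ and $1\le K<n$.*

*(a) If $K$ is even, then $V_{\rm free}(K)=V\big(K-\frac{n-K}{n-1}\big)$.*

*(b) If $n=2K$, then $V_{\rm cap}(K)=V\big(K-\frac{K}{4K-1}\big)$.*

In (a), the loss tends to one label as $n$ grows. In (b), it exceeds a quarter of a label for every $K$, while $v$ grows without bound.

### 3.4 Confidence regions: the boundary at second moments

**Proposition 6 (Higher-order obstructions).**

*(a) Suppose that a pairwise independent design has $v>0$ and cap $B+d$. Then $\mathbb E(|S|-B)^3\le dv-v^2/d$. If the design is three-wise independent, then $d\ge\sqrt v-\frac12$.*

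*(b) No audit with cap $K<n$ has a label-independent law for $T-\Delta$.*

Part (a) applies a classical moment inequality. For one comparison with equal inclusion probabilities and all $a_is_i=1$, the HT error is proportional to $|S|-B$. A bounded reserve then forces skewness of order at least $\sqrt v$ in absolute value. This is a property of every such design.

The source's Bernstein and half-sampling regions therefore cannot simply be reused. Regions based on second moments remain valid. If $r=\operatorname{rank}\Sigma(\pi)$, the error lies in the range of $\Sigma(\pi)$, and Markov's inequality gives

$$(\widehat\Delta-\Delta)^\top\Sigma(\pi)^{+}(\widehat\Delta-\Delta)\le r/\delta$$

with probability at least $1-\delta$.

## 4 Worked examples

**Unequal probabilities.** Take $\pi=(0.2,0.2,0.3,0.7,0.8)$. The largest leave-one-out sum is $2$, so the smallest cap is $3$. Equation (3) gives $\ell=0.5$, and the first step is as follows.

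| Move | Probability | New vector |
|---|---|---|
| Eliminate 1 | 0.24 | $(0,\,0.5,\,0.5,\,0.7,\,0.8)$ |
| Eliminate 2 | 0.24 | $(0.5,\,0,\,0.5,\,0.7,\,0.8)$ |
| Eliminate 3 | 0.16 | $(0.5,\,0.5,\,0,\,0.7,\,0.8)$ |
| Contract | 0.36 | $(0,\,0,\,1/6,\,0.7,\,0.8)$ |

For instance, $\mathbb Ew_1w_3=0.24\times0.25=\pi_1\pi_3$. The first three outcomes need one more step, at level $\ell=1$. The last can be sampled independently.

**Equal probabilities.** Suppose that $\pi_i=(K-1)/(n-1)$, with $2\le K<n$. The procedure returns a uniform $K$-subset with probability $B/K$ and the empty set otherwise. With $n=1000$ and $K=101$, the mean count is about $100.1$ and its standard deviation is about $9.5$. The empty sample has probability about $0.009$ and supplies almost all of this variance.

## 5 Discussion

The results separate three requirements under a hard cap. An upper bound on the covariance costs at most about a quarter of a label in large designs. The exact covariance costs at most one label at an integer budget. A label-free error law requires a cap equal to the whole informative pool.

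The equivalence of (i) and (ii) in Theorem 1, and Proposition 3, make no use of binary labels. Every estimator that is affine in the inclusion indicators keeps its independent-sampling mean and covariance under these designs. This includes fixed-proxy residual estimators and estimators for multiclass or continuous losses. Binary labels are needed only to make the covariance known in advance.

## 6 Limitations

The optimality statements concern nonadaptive audits that are unbiased for every labeling. We report no experiments. The design in Theorem 1 can return a very small sample, so a fixed-size design may be preferable when tail probabilities matter more than an exact covariance.

Two constants remain undetermined. Without a condition on $v$, the least $c$ for which $V_{\rm cap}(K)\le V(K-c)$ always holds lies between $1/3$ and $1$, with the convention $V(0)=\infty$. The lower bound is Proposition 5(b) at $K=1$. For unequal costs, the best constant lies between $2$ and $3$. The remainder in Theorem 4 has not been optimized.

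## 7 Conclusion

The covariance of an independent audit can be reproduced, with the same marginals and a hard cap $K$, exactly when every leave-one-out sum of the inclusion probabilities is at most $K-1$. This gives a convex capped version of DOVA. It also bounds the gap between expected and hard budgets by one label for every library, and by a sharp asymptotic quarter of a label when only the risk must be preserved.

## AI use disclosure

This manuscript was written by an AI system. The examples were calculated directly, no code was run, and the proofs have not been independently reviewed.

## References

Anonymous. Before Labels: Minimax Audits and Exact Inference for Binary Classifier Comparisons. Research manuscript, n.d.

P. M. Aronow and P. Lopatto. Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572, 2026.

I. Benjamini, O. Gurel-Gurevich, and R. Peled. On k-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

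E. Boros and A. Prékopa. Closed form two-sided bounds for probabilities that at least r and exactly r out of n events occur. *Mathematics of Operations Research*, 14, 1989.

M. T. Chao. A general purpose unequal probability sampling plan. *Biometrika*, 69, 1982.

E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Efficient stream sampling for variance-optimal estimation of subset sums. *SIAM Journal on Computing*, 40, 2011.

J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 85, 1998.

N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM*, 54, 2007.

J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Annals of Mathematical Statistics*, 35, 1964.

D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47, 1952.

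A. K. Ramachandra and K. Natarajan. Tight probability bounds with pairwise independence. *SIAM Journal on Discrete Mathematics*, 37, 2023.

M. R. Sampford. On sampling without replacement with unequal probabilities of selection. *Biometrika*, 54, 1967.

E. Skalnes and M. Oberst. Fixed-size active statistical inference. arXiv:2610.27389, 2026.

M. Szegedy. The DLT priority sampling is essentially optimal. *Proceedings of STOC*, 2006.

Y. Tillé. An elimination procedure for unequal probability sampling without replacement. *Biometrika*, 83, 1996.

## A Complete proofs

### A.1 A splitting step that preserves pairs

**Lemma 7.** *Let $w\in[0,\infty)^n$. Choose targets $t_i\ge w_i$, with $t_i=0$ when $w_i=0$. Put $z_i=1-w_i/t_i$ on the support of $w$ and $z_i=0$ elsewhere. Let $\zeta=\max_iz_i$, and suppose that*

$$\sum_iz_i=1+\zeta. \tag{5}$$

*Let $Z$ equal the unit vector $e_j$ with probability $(1-\zeta)z_j$ (elimination of $j$), and equal $z/\zeta$ with probability $\zeta^2$ (contraction). Set $W_i=t_i(1-Z_i)$. Then*

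$$\mathbb EW_i=w_i,\qquad \mathbb EW_iW_k=w_iw_k\quad(i\ne k).$$

*In every outcome, $0\le W\le t$ and $W$ has strictly smaller support than $w$. Under contraction, $W\le w$ and every coordinate with $z_i=\zeta$ becomes zero.*

*Proof.* We have $0<\zeta<1$, and the probabilities sum to $(1-\zeta)(1+\zeta)+\zeta^2=1$. Next,

$$\mathbb EZ_i=(1-\zeta)z_i+\zeta z_i=z_i .$$

For $i\ne k$, only contraction contributes to $Z_iZ_k$, so $\mathbb EZ_iZ_k=z_iz_k$. Since $w_i=t_i(1-z_i)$, the moment identities follow.

In every outcome $Z\in[0,1]^n$, and $Z_i=1$ for some $i$ in the support of $w$. Under contraction $Z\ge z$. These facts give the remaining claims. ∎

### A.2 The exact cap

**(ii) implies (i).** Pairwise independence gives

$$K\ge\mathbb E\big[\,|S|\ \big|\ R_i=1\big]=1+\sum_{k\ne i}\pi_k .$$

**(i) implies (ii).** For nonzero $w\in[0,1]^n$, let $p(w)$ be its smallest positive coordinate and put

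$$G(w)=\sum_iw_i-p(w).$$

Set $G(0)=0$. Condition (i) says that $G(\pi)\le K-1$. We show, by induction on the support size $m$, that every $w$ with $G(w)\le K-1$ is the marginal vector of a pairwise independent design with cap $K$.

If $m\le K$, sample independently. Otherwise write $p=p(w)$ and consider the continuous function

$$h(\ell)=\sum_{i:w_i>0}(\ell-w_i)_+-(2\ell-p).$$

We have $h(p)=-p<0$ and

$$h(1)=m-2-G(w)\ge(K+1)-2-(K-1)=0.$$

Hence (3) has a solution $\ell\in(p,1]$.

On the support of $w$, take $t_i=\max(w_i,\ell)$. There $z_i=(1-w_i/\ell)_+$, and $\zeta=1-p/\ell$. Dividing (3) by $\ell$ gives (5). Lemma 7 now produces $W\in[0,1]^n$ by exactly the moves in Section 3.2.

We check that $G(W)\le G(w)$ in every outcome.

- Under elimination, the targets add $2\ell-p$ to the total and the deletion removes $\ell$. The vector $W$ is nonzero because $m\ge2$, and its positive coordinates are at least $\ell$. Therefore
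 $$G(W)\le\Big(\sum_iw_i+\ell-p\Big)-\ell=G(w).$$
- Under contraction, no coordinate increases and a coordinate equal to $p$ becomes zero. Therefore
 $$G(W)\le\sum_iW_i\le\sum_iw_i-p=G(w).$$

Given $W$, draw the design supplied by the induction hypothesis. The resulting mixture has cap $K$, and

$$\mathbb ER_i=\mathbb EW_i=w_i,\qquad \mathbb ER_iR_k=\mathbb EW_iW_k=w_iw_k\quad(i\ne k).$$

For indicators, these identities are pairwise independence.

Both moves preserve the order of the surviving coordinates. After one initial sort, each step solves the piecewise linear equation (3) and updates $w$ in $O(n)$ operations. There are at most $n$ steps.

### A.3 Covariance and the minimax comparison

For any design, with $\pi_{ik}=\mathbb ER_iR_k$,

$$\operatorname{Cov}_s(\widehat\Delta)=\Sigma(\pi)+\frac1{N^2}\sum_{i<k}\Big(\frac{\pi_{ik}}{\pi_i\pi_k}-1\Big)s_is_k\,(a_ia_k^\top+a_ka_i^\top). \tag{6}$$

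The functions $s_is_k$ and the constant function are linearly independent. Each matrix $a_ia_k^\top+a_ka_i^\top$ is nonzero, since its quadratic form is a product of two nonzero linear forms. Thus the HT covariance is label-free exactly when the design is pairwise independent, and it then equals $\Sigma(\pi)$. In particular, (ii) implies (iii).

For the converse, we follow the projection argument of *Before Labels* and Aronow & Lopatto (2026). Let $s$ be uniform and independent of the audit's randomness. The variables $\phi_i=R_is_i/\sqrt{\pi_i}$ are orthonormal. Unbiasedness gives $\mathbb E[Ts_i]=a_i/N$. Also $\mathbb E[Ts_i(1-R_i)]=0$, because an unobserved sign is independent of the data. Hence

$$\mathbb E[T\phi_i]=\frac{a_i}{N\sqrt{\pi_i}},$$

and the projection of $T_j$ onto the span of the $\phi_i$ is $\widehat\Delta_j$. Subtracting $\mathbb E\Delta_j^2$ from the Pythagorean identity gives

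$$2^{-n}\sum_s\operatorname{Var}_s(T_j)=\Sigma_{jj}(\pi)+\mathbb E(T_j-\widehat\Delta_j)^2. \tag{7}$$

Under (iii), equation (7) forces $T=\widehat\Delta$ almost surely, and (6) then gives (ii). This completes Theorem 1.

For Corollary 2, a cap $K$ implies $\sum_i\pi_i\le K$, so (7) gives the first inequality in (4). The second holds by definition, and the third follows from Theorem 1. The last holds because $\sum_i\pi_i\le K-1$ implies (i). The statement about HT audits follows from (6) and Theorem 1. ∎

### A.4 Unequal costs

Let $c=\max_ic_i$. We apply Lemma 7 to a state $u$ with $0\le u_i\le c_i$, starting from $u_i=c_i\pi_i$. Call $i$ *active* if $0<u_i<c_i$. Let $p$ be the smallest active value, or $c$ if no coordinate is active. Define

$$H(u)=\sum_iu_i-2p .$$

For $\ell\in[p,c]$, put $t_i=\min\{c_i,\max(u_i,\ell)\}$ on active coordinates and $t_i=u_i$ elsewhere. Define $z$ and $\zeta$ as in Lemma 7. If $z_i>0$, then $p\le u_i<t_i\le\ell$, so $\zeta\le1-p/\ell$. Consequently, whenever $\sum_iz_i\le1+\zeta$,

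$$\sum_i(t_i-u_i)=\sum_it_iz_i\le\ell(1+\zeta)\le2\ell-p. \tag{8}$$

The quantity $\sum_iz_i-1-\zeta$ is continuous in $\ell$ and equals $-1$ at $\ell=p$. If it has a zero in $[p,c]$, apply Lemma 7 at that level. Let $p'$ be the new value of $p$. We claim that $H$ does not increase.

- Elimination removes a target of size at least $p$. By (8), the total rises by at most $2(\ell-p)$. Every coordinate that remains active is at least $\ell$, so $p'\ge\ell$.
- Contraction increases no coordinate and sends an active coordinate to zero, removing at least $p$. This suffices if $p'\ge p$. Otherwise a second coordinate has fallen from at least $p$ to $p'$. The total then falls by at least $2p-p'\ge2(p-p')$.

Each step shrinks the support, so eventually there is no zero in $[p,c]$. At that point include items independently with probabilities $u_i/c_i$. The realized cost is at most the sum of the targets at level $c$. By (8), this is at most

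$$\sum_iu_i+2c-p=H(u)+2c+p\le\sum_ic_i\pi_i+3c.$$

Lemma 7 gives the required marginals and pairwise independence.

For the lower bound, take unit costs and equal probabilities with $(n-1)\pi_i=1+1/n$. Then $B\to1$, while Theorem 1 requires cap $3$. ∎

### A.5 A spectral bound for Sampford's design

Let $q\in(0,1)^n$ have integer sum $K$. Let $P$ and $\mathbb E$ refer to independent inclusion with probabilities $q$, and write $\mathbb E_K[f]=\mathbb E[f\,\mathbf 1\{|S|=K\}]$. Put

$$b(S)=\sum_{i\in S}(1-q_i),\qquad F=\mathbb E_K[b],\qquad \nu=\sum_iq_i(1-q_i).$$

Sampford's design assigns probability $b(S)P(S)/F$ to each set of size $K$.

**Lemma 8.** *This design has marginals $q$. If $\nu\ge64$, then for every $x\in\mathbb R^n$ it satisfies*

$$\operatorname{Var}\Big(\sum_ix_iR_i\Big)\le\Big(1+\frac1{4\nu}+C_1\nu^{-7/6}\Big)\|x\|_q^2,\qquad \|x\|_q^2=\sum_iq_i(1-q_i)x_i^2,$$

*where $C_1$ is universal.*

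The statement about marginals is Sampford's. We derive it along the way.

*Proof.* Write $Y=\sum_ix_i(R_i-q_i)=Y_+-Y_-$, where

$$Y_+=\sum_{i\in S}(1-q_i)x_i,\qquad Y_-=\sum_{j\notin S}q_jx_j .$$

*An exchange identity.* If $|S|=K$, then $\sum_{j\notin S}q_j=b(S)$. Give the exchange from $S$ to $S'=(S\setminus\{i\})\cup\{j\}$ the weight $P(S)(1-q_i)q_j$. The reverse exchange has the same weight. Moreover,

$$\sum_{i\in S,\ j\notin S}(1-q_i)q_j\,\{Y(S')-Y(S)\}=b\,(Y_--Y_+)=-bY. \tag{9}$$

Summing (9) against $P(S)$ gives $\mathbb E_K[bY]=0$ by symmetry. Since $x$ is arbitrary, the marginals are $q$. The variance to be bounded is therefore $Q=\mathbb E_K[bY^2]/F$.

Summing (9) against $-P(S)Y(S)$ and symmetrizing gives

$$\begin{aligned}
FQ&=\tfrac12\,\mathbb E_K\sum_{i\in S,\ j\notin S}(1-q_i)q_j(x_i-x_j)^2\\
&=\tfrac12\,\mathbb E_K\Big[b\Big(\sum_{i\in S}(1-q_i)x_i^2+\sum_{j\notin S}q_jx_j^2\Big)\Big]-\mathbb E_K[Y_+Y_-]\\
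&=F\|x\|_q^2-\mathbb E_K[Y_+Y_-].
\end{aligned}$$

The last line uses the marginals. Since $-Y_+Y_-\le Y^2/4$,

$$Q\le\|x\|_q^2+\frac{\mathbb E_K[Y^2]}{4F}. \tag{10}$$

*The normalizer.* Let $F_k=\mathbb E_k[b]$. For $j\notin S$ we have $P(S\cup\{j\})(1-q_j)=P(S)q_j$, so $F_{k+1}=\mathbb E_k\sum_{j\notin S}q_j$. Hence

$$F_k-F_{k+1}=(k-K)P(|S|=k).$$

Summing over $k\ge K$ gives $F=\frac12\mathbb E|X|$, where $X=|S|-K$ has mean zero. We have $\mathbb EX^2=\nu$ and $\mathbb EX^4\le3\nu^2+\nu\le4\nu^2$. Hölder's inequality gives

$$F\ge\frac{(\mathbb EX^2)^{3/2}}{2(\mathbb EX^4)^{1/2}}\ge\frac{\sqrt\nu}4 .$$

*The remainder.* Under $P$, we have $b-\nu=\sum_i(1-q_i)(R_i-q_i)$. Expanding the fourth moment of independent centered variables gives

$$\mathbb E[Y^2(b-\nu)^2]\le\sum_ix_i^2\,\mathbb E(R_i-q_i)^4+3\,\mathbb EY^2\,\mathbb E(b-\nu)^2\le(1+3\nu)\|x\|_q^2 .$$

Take $\tau=\nu^{5/6}\le\nu/2$. Splitting according to whether $b\ge\nu-\tau$ yields

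$$\mathbb E_K[Y^2]\le\frac{FQ}{\nu-\tau}+\frac{4\nu}{\tau^2}\|x\|_q^2 .$$

Substituting this and the bound on $F$ into (10), we obtain

$$\Big(1-\frac1{4(\nu-\tau)}\Big)Q\le(1+4\nu^{-7/6})\|x\|_q^2 .$$

Finally, $1/\{4(\nu-\tau)\}=1/(4\nu)+O(\nu^{-7/6})$. ∎

*Proof of Theorem 4.* Label every item with $\pi_i=1$ and remove it from the problem. This changes neither $v$ nor $K-B$. We may take $K$ to be the least integer satisfying the hypothesis. Choose $C=2C_1+1$, and choose $v_0$ large enough that $d=K-B\le2$. Since $n-B\ge v>2$, we have $K<n$.

There is therefore a $g>0$ such that

$$q_i=\frac{(1+g)\pi_i}{1+g\pi_i}$$

satisfies $\sum_iq_i=K$. These probabilities obey

$$\Sigma(q)=\frac{\Sigma(\pi)}{1+g},\qquad d=\sum_i\frac{g\pi_i(1-\pi_i)}{1+g\pi_i}\le gv,\qquad \nu\ge v-\sum_i|q_i-\pi_i|\ge v-2 .$$

For sufficiently large $v_0$, the factor in Lemma 8 is at most

$$1+\frac{1/4+Cv^{-1/6}}{v}\le1+\frac dv\le1+g.$$

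Use Sampford's design and the HT estimator with marginals $q$. For any $\theta\in\mathbb R^M$ and any labeling, apply Lemma 8 with $x_i=s_i\theta^\top a_i/(Nq_i)$. It gives

$$\operatorname{Var}_s(\theta^\top\widehat\Delta)\le(1+g)\,\theta^\top\Sigma(q)\theta=\theta^\top\Sigma(\pi)\theta.\qquad∎$$

### A.6 Sharpness for nonlinear estimators

We use the classical sufficiency and completeness argument for the hypergeometric family. Absorb the signs $a_i$ into the labels, so that $N\Delta=D=\sum_is_i$. By convexity,

$$N^2V(B)=n(n/B-1). \tag{11}$$

Pad the sample to exactly $K$ items without consulting labels. Draw $s$ uniformly among labelings with $m$ positive signs, and put $X=\sum_{i\in S}s_i$. Given $X$, the law of the observed data does not depend on $m$. The same is therefore true of $\mathbb E[T\mid X]$ and $\mathbb E[T^2\mid X]$.

A function of $X$ with mean zero for every $m$ vanishes identically. To see this, take $m=0,1,\dots,K$ in turn. The number of sampled positive signs is at most $m$ and equals $m$ with positive probability, so each step determines one new value of the function.

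The first two moments of $X$ are

$$\mathbb EX=\frac{KD}n,\qquad \mathbb EX^2=K+\frac{K(K-1)}{n(n-1)}(D^2-n). \tag{12}$$

**(a)** Suppose that $NT$ has variance $\sigma^2$ for every labeling. Then $\mathbb E(NT)^2=\sigma^2+D^2$. By (12) and uniqueness,

$$\mathbb E[(NT)^2\mid X]=\sigma^2+n+\frac{n(n-1)}{K(K-1)}(X^2-K).$$

Since $K$ is even, the value $X=0$ is possible. Nonnegativity at that value gives $\sigma^2\ge n(n-K)/(K-1)$. Theorem 1 attains this bound with $\pi_i=(K-1)/(n-1)$. These probabilities sum to $K-(n-K)/(n-1)$, which proves (a).

**(b)** Unbiasedness and uniqueness give $\mathbb E[NT\mid X]=nX/K$. At $D=0$, Jensen's inequality and (12) yield

$$\mathbb E(NT)^2\ge\frac{n^2(n-K)}{K(n-1)}=\frac{n^2}{n-1}.$$

Some balanced labeling therefore has at least this variance. Under simple random sampling, $nX/K$ has variance $(n^2-D^2)/(n-1)$, so the bound is attained. By (11), it equals $N^2V(B)$ at $B=K-K/(4K-1)$. ∎

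### A.7 Higher-order obstructions

**(a)** Put $X=|S|-B$. Then $\mathbb EX=0$, $\mathbb EX^2=v>0$, and $X\le d$, so $d>0$. We have

$$0\le\mathbb E\big[(d-X)(X+v/d)^2\big]=dv-v^2/d-\mathbb EX^3 .$$

Under three-wise independence, $\mathbb EX^3=\sum_i\pi_i(1-\pi_i)(1-2\pi_i)\ge-v$. Thus $d^2+d\ge v$, which implies $d\ge\sqrt v-\frac12$.

**(b)** Suppose that $T-\Delta$ has the same characteristic function $\varphi$ for every labeling. Let $s$ be uniform. Every run leaves some sign unobserved, so

$$0=\mathbb E\Big[e^{\mathrm i\theta^\top T}\prod_{k=1}^ns_k\Big]=\varphi(\theta)\prod_{k=1}^n\mathrm i\sin(\theta^\top a_k/N).$$

The right side is nonzero for any sufficiently small $\theta$ that is orthogonal to none of the $a_k$. This is a contradiction. ∎
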